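# Buffered Aloha with *K*-Exponential Backoff: Sublinear Delay at Small Constant Load and an Almost Linear Lower Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper studies the stationary mean queueing delay of an *n*-node buffered Aloha network with *K*-Exponential Backoff, without decomposing the network into independent queues. Arrivals are independent and Bernoulli with equal rates, the aggregate input rate $\hat\lambda$ is fixed, and *n* is large. For $\hat\lambda\le 1/20$ and $(\ln\ln n)^2\le K\le\sqrt{\ln n}/100$, the delay under the best retransmission factor is shown to be $ne^{-\Theta(K)}$. A backoff protocol can therefore have sublinear delay at a constant load.

The gain is limited. For every $\hat\lambda\in(0,1)$, every retransmission factor and every cutoff phase, including $K=\infty$, the delay is at least $n^{1-O(1/\ln\ln n)}$. Geometric Retransmission (*K*=1) is proved to achieve delay $O(n)$ for all $\hat\lambda<1/2$, so the optimal exponent of *n* is exactly one over that range.

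*Index Terms*—Slotted Aloha, exponential backoff, geometric retransmission, cutoff phase, queueing delay, coupled queues

## I. INTRODUCTION

In a buffered Aloha network with *K*-Exponential Backoff, a head-of-line (HOL) packet that has collided *i* times is transmitted with probability $q^{\min(i,K)}$. How small can the mean queueing delay be made by choosing the retransmission factor *q* and the cutoff phase *K*?

Dai and Lee [1], building on [2], addressed this question by treating the nodes as independent queues with a common probability of success; see also [3]. In that approximation, Geometric Retransmission (*K*=1) has delay linear in *n* for aggregate input rates $\hat\lambda\le e^{-1}$. Exponential Backoff ($K=\infty$) has delay insensitive to *n* at small rates, and unbounded delay above about 0.3. These formulas presume that the network operates at the desired stable point. The stationary delay, however, also depends on how often the network leaves that point and whether it returns.

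Much less is known for the coupled queues. Binary exponential backoff has been proved stable at aggregate rates that vanish with *n* [4], [5]. Håstad, Leighton and Rogoff [6] proved it unstable for $\hat\lambda>1/2$ and large *n*, and proved superlinear polynomial backoff stable for every $\hat\lambda<1$. Logarithmic and even constant delay can be achieved by protocols outside the backoff family [7], [8], whereas backoff protocols must have long delays at high loads [7]. With infinitely many nodes, every backoff protocol is unstable [9], [10]. Decoupling is asymptotically correct for the stability region of Aloha with fixed transmission probabilities [11], but can fail for saturated exponential backoff [12]. We know of no earlier proof that a backoff protocol has mean delay $o(n)$ at a constant load.

The main result of this paper is such a proof. For $\hat\lambda\le1/20$ and a slowly growing cutoff phase, the delay is at most $0.93^Kn$, which gives $ne^{-\Omega(\sqrt{\ln n})}$. The difficulty is to show that the network recovers from *every* state, although nodes with long queues keep returning to phase 0. Two observations make this possible. The tail sums of the peak attempt rates of these nodes are nearly log-convex in the phase. Moreover, the collision probability is controlled by the number of nodes in phase *K*.

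We also prove that no choice of *q* and *K* achieves delay below $n^{1-O(1/\ln\ln n)}$ at a fixed load. In particular, the *n*-independent delay predicted in [1] does not hold in the steady state. This proof adapts Aldous's jamming argument [9], using a burst followed by a steady stream as in Bender *et al.* [13]. Finally, linear delay is established for Geometric Retransmission up to $\hat\lambda=1/2$ rather than $e^{-1}$. The value 1/2 is familiar from the saturation throughput of two-state Aloha [14].

Section II gives the model and the results. Section III proves the sublinear bound, and Section IV concludes. The remaining proofs are in the appendices.

## II. QUEUEING DELAY OF *K*-EXPONENTIAL BACKOFF

Each of *n* nodes has an infinite FIFO buffer. At the start of each slot, each node independently receives a packet with probability $\lambda=\hat\lambda/n$. A HOL packet in phase *i* is then transmitted with probability $q^i$, where $0<q<1$. It departs if it is the only packet transmitted, and moves to phase $\min(i+1,K)$ if it collides. Every new HOL packet starts in phase 0.

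The queue lengths $Q_1,\dots,Q_n$ and the HOL phases, observed between slots, form an irreducible aperiodic Markov chain on the states reachable from the empty state. Let $L=\sum_iQ_i$. The queueing delay *T* includes the slots of arrival and departure. By Little's law, its stationary mean is

$$\mathrm E[T]=1+\mathrm E[L]/\hat\lambda. \tag{1}$$

We set $\mathrm E[T]=\infty$ if the chain is not positive recurrent.

Throughout, $\hat\lambda$ is fixed and $n\to\infty$. Implied constants may depend on $\hat\lambda$, but not on *n*, *K* or the initial state. We use Foster's criterion in the following form. If a function bounded below has drift at most $b-\varphi$, where $\varphi\ge0$ and $\{\varphi\le b+1\}$ is finite, then the chain is positive recurrent and $\mathrm E[\varphi]\le b$.

### A. Queueing Delay of Geometric Retransmission

**Theorem 1.** *Fix $a>0$ and $0<\hat\lambda<a/(e^a-1+a)$. With $K=1$ and $q=a/n$, we have $\mathrm E[T]=O(n)$.*

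The proof is in Appendix II. Since $a/(e^a-1+a)\to1/2$ as $a\to0$, every $\hat\lambda<1/2$ is covered.

### B. Queueing Delay with a Growing Cutoff Phase

**Theorem 2.** *Fix $0<\hat\lambda\le1/20$. For all sufficiently large n, if*

$$(\ln\ln n)^2\le K\le\sqrt{\ln n}/100\quad\text{and}\quad q=0.6\,n^{-1/K}, \tag{2}$$

*then the network is positive recurrent and $\mathrm E[T]\le0.93^K\,n$.*

A geometric gain in *K* is also what the formulas of [1] suggest if the desired stable point is assumed. The factor *q* in (2), however, lies far outside the range $q=O(1/n)$ in which [1], [2] guarantee that point.

### C. Limit on the Gain from the Cutoff Phase

**Theorem 3.** *Fix $0<\hat\lambda<1$. There is a constant C such that, for all sufficiently large n, all $q\in(0,1)$ and all $1\le K\le\infty$,*

$$\mathrm E[T]\ge\frac{n}{\ln^2n}\exp\left(-C\min\left\{K,\frac{\ln n}{\ln\ln n}\right\}\right). \tag{3}$$

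The proof is in Appendix III. For $\hat\lambda\le1/20$ and *K* as in (2), Theorems 2 and 3 give $\inf_q\mathrm E[T]=ne^{-\Theta(K)}$. For the same loads and large *n*,

$$ne^{-O(\ln n/\ln\ln n)}\le\inf_{q,K}\mathrm E[T]\le ne^{-\sqrt{\ln n}/1500}. \tag{4}$$

For every $\hat\lambda<1/2$, Theorems 1 and 3 give $\inf_{q,K}\mathrm E[T]=n^{1+o(1)}$.

## III. NETWORK DYNAMICS WITH A GROWING CUTOFF PHASE

Assume the hypotheses of Theorem 2, and put

$$c=nq^K=0.6^K,\qquad \varepsilon=q^{1/5},\qquad \nu=5\hat\lambda/4 .$$

By (2), $\varepsilon\le e^{-2000K}$. Also, $\varepsilon=n^{-o(1)}$, and $\varepsilon$ is smaller than every negative power of $\ln n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in the initial state.

### A. Block Model

A nonempty node in phase 0 has just succeeded, so there is at most one such node. We call it the *holder*. A node in phase $k\in\{1,\dots,K-1\}$ is *primary* if its HOL packet arrived at an empty buffer and is still alone there. Otherwise it is *secondary*.

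Let $F_k$ and $V_k$ be $q^k$ times the numbers of primary and secondary nodes in phase *k*. Let *d* be $q^K$ times the number of nodes in phase *K*, so that $d\le c$. Let *y* be $\lambda$ times the number of empty nodes. Put

$$x=d+\sum_{k=1}^{K-1}V_k,\qquad G=y+\sum_{k=1}^{K-1}F_k+x .$$

Thus *G* is the attempt rate of all nodes other than the holder.

Divide time into blocks of $w=\lceil q^{-1/2}\rceil$ slots, and evaluate these rates at the start of each block. Let *h* be the fraction of slots in the block that begin with a holder. Define

$$r=e^{-G},\qquad p=(1-h)r,\qquad \beta=1-p,\qquad u=h(1-r)/\beta\le h .$$

Set $F_0=y$, $V_0=u$ and $\alpha_k=wq^k$. A prime denotes the value in the next block, and $\pm\varepsilon$ denotes a term of absolute value at most $\varepsilon$.

**Lemma 1.** *W.o.p., between slots n and $2n^9$, we have $F_k+V_k\le2$ for $1\le k<K$, and every block satisfies*

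$$W_k'=(1-\alpha_k)W_k+\alpha_k(\beta W_{k-1}\pm\varepsilon),\qquad W\in\{F,V\},\ 1\le k<K, \tag{5}$$

$$d'=d+\alpha_K\big(\beta(F_{K-1}+V_{K-1})-pd\pm\varepsilon\big), \tag{6}$$

$$\beta u\le px+\varepsilon. \tag{7}$$

*Within each block, G varies by $o(\varepsilon)$, and there are $w(y+h\pm\varepsilon)$ transmissions in phase 0.*

The proof is in Appendix I. Lemmas 2–5 below are deterministic consequences of this event, and concern blocks before slot $2n^9$.

On this event $c/2\le G\le2K$. At most $4q^{1-K}=4nq/c$ nodes are in phases $1,\dots,K-1$, so

$$y=\hat\lambda(1-d/c)+O(q/c). \tag{8}$$

Since $xr\le Gr\le1-r$, inequality (7) gives $h(1-r)\le(1-h)(1-r)+\varepsilon$. Hence $h\le2/3$ and $p\ge e^{-G}/3$. Define

$$z=\frac\beta p,\qquad \psi(x,G)=e^G-1+\frac{x}{1-e^{-G}},\qquad f(x,G)=\frac{x}{\psi(x,G)} .$$

The identity $1/p=e^G+h/p$ says that $z=\psi(uz,G)$, and therefore $u=f(uz,G)$. Both functions increase in their first argument, so (7) yields

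$$z\le\psi(x+\varepsilon/p,\,G),\qquad u\le f(x+\varepsilon/p,\,G). \tag{9}$$

Introduce a reference flow with $Z_0=1$, zero initial values for $k\ge1$, and

$$Z_k'=(1-\alpha_k)Z_k+\alpha_k\beta Z_{k-1}.$$

Then $0\le Z_k\le1$. Let $S=K\lceil\ln n/\alpha_{K-1}\rceil$. By (6) and (8), *d* and *y* vary by at most $\varepsilon$ over any $4S/\varepsilon$ consecutive blocks.

**Lemma 2.** *After the first S blocks, the following hold for $1\le k<K$.*

1. $F_k=yZ_k+O(K\varepsilon)$.
2. *If $u\le U\le1$ in the preceding S blocks, then $V_k\le UZ_k+O(K\varepsilon)$.*
3. *If $\beta\le\beta_*$ in the preceding S blocks, then $Z_k\le\beta_*^k+O(K\varepsilon)$. If $\beta\ge\beta_*$ there, then $Z_k\ge\beta_*^k-O(K\varepsilon)$.*

Proof: Let $W_k$ be the difference to be bounded above, with *y* frozen at its final value in part 1. In each case $W_k=O(1)$, $W_0\le\varepsilon$, and

$$W_k'\le(1-\alpha_k)W_k+\alpha_k\big(\max(W_{k-1},0)+\varepsilon\big).$$

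Since $(1-\alpha_k)^{S/K}\le1/n\le\varepsilon$, induction on *k* gives $W_k\le O(k\varepsilon)$ once $kS/K$ of the blocks have passed. □

### B. Recovery from Congestion

We first bound the secondary traffic, whatever the queue lengths may be.

**Lemma 3.** *After slot $n^2$, we have $u\le0.226$ and $x\le0.34$.*

Proof: For $m\ge1$, consider the maxima of $V_0,\dots,V_{K-1}$ over the blocks numbered $mn$ or higher. Each maximum is nonincreasing in *m*, and their sum is at most $2K$. Hence, for some $m\le2K/\varepsilon+1$, none drops by more than $\varepsilon$ when *m* is replaced by $m+1$. Block $mn$ starts before slot $n^2$. Call its maxima $v_k$, and put

$$A_k=c+\sum_{i=k}^{K-1}v_i\quad(0\le k\le K),\qquad R_k=A_{k+1}/A_k .$$

Fix $1\le k<K$. Choose a block numbered at least $(m+1)n$ in which $V_k\ge v_k-\varepsilon$, and consider the $\lceil\sqrt\varepsilon/\alpha_k\rceil\le n$ blocks before it. Over this stretch $V_k=v_k+O(\sqrt\varepsilon)$, and the net change of $V_k$ is at least $-\varepsilon$. Let $\bar\beta$ be the mean of $\beta$ over the stretch. Summing (5) gives

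$$v_k\le\bar\beta v_{k-1}+O(\sqrt\varepsilon). \tag{10}$$

By (5) and (7), the quantity $\sum_{i=1}^kV_i/\alpha_i$ increases in one block by at most $pA_{k+1}-\beta V_k+K\varepsilon$. Its net change over the stretch is at least $-(\varepsilon+4q)/\alpha_k$. Therefore

$$\bar\beta A_k\le A_{k+1}+O(\sqrt\varepsilon). \tag{11}$$

Eliminating $\bar\beta$ gives $v_kA_k\le v_{k-1}A_{k+1}+O(K\sqrt\varepsilon)$, which is equivalent to

$$A_k^2\le A_{k-1}A_{k+1}+O(K\sqrt\varepsilon).$$

Since $A_k\ge c$, it follows that $R_k\ge R_0-O(K^2\sqrt\varepsilon/c^2)=R_0-o(1)$ for all *k*.

If $A_0<1/5$, the lemma holds. Otherwise, $0.6^K=A_0R_0\cdots R_{K-1}$ implies $R_0\le0.6+o(1)$. In a block where $u=v_0$, inequality (7) gives $\beta A_0\le A_1+\varepsilon$, so $p\ge0.4-o(1)$ there. From $p=(1-h)r$ we have $h(1-r)\le(1-\sqrt p)^2$. Thus

$$v_0\le\frac{1-\sqrt p}{1+\sqrt p}\le0.2252+o(1),\qquad A_1=\frac{v_0R_0}{1-R_0}\le0.338+o(1).$$

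Finally, $u\le v_0$ and $x\le A_1$ in all blocks from $mn$ onward. □

**Lemma 4.** *After slot $n^3/2$, we have $G\le1/2$ and $z\le1.85$.*

Proof: We first find a block with $\sum_{k\ge1}F_k\le0.95$ among the $n^2$ blocks following slot $n^2$. If $\beta<0.61$ in one of them, then $G<-\ln0.39<0.95$ there.

Otherwise, after *S* of these blocks, Lemma 2 gives $\beta F_{K-1}\ge0.61^Ky-O(K\varepsilon)$. If $y\ge1/(2K)$ held in all the remaining blocks, then by (6) *d* would grow by at least $\alpha_Kc$ per block. This contradicts $d\le c$. Hence $y<1/(2K)$ in some block, and there $\sum_{k\ge1}F_k\le1/2+o(1)$.

From the block just found onward, (9) and $x\le\min(G,0.34)$ give

$$1/p\le e^G+\frac{0.34}{1-e^{-0.34}}+o(1)\le e^G+1.19. \tag{12}$$

Let $O_k$ solve (5) with zero input and no errors, starting from the values of $F_k$ in that block. Since $\alpha_{k+1}\le\alpha_k$, the sum $\sum_kO_k$ never increases. If $1/p\le6.5$ in all intervening blocks, then (5) gives

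$$F_k\le O_k+\hat\lambda(1-1/6.5)^k+k\varepsilon .$$

Hence $G\le0.95+6.5\hat\lambda+0.34+o(1)\le1.62$, and (12) gives $1/p\le6.5$ again. By induction this bound persists.

After *S* more blocks, Lemma 2 gives $G\le6.5\hat\lambda+0.34+o(1)\le0.67$, so $1/p\le3.15$. After another *S* blocks it gives $G\le1/2$, so $1/p\le2.85$. □

### C. Collision Probability and the Population of Phase *K*

Let $g(\beta)=\beta^K/(1-\beta)$. This is the mean number of phase-*K* attempts by a packet whose attempts fail independently with probability $\beta$. Define the increasing function *B* by $\nu g(B(s))=s$, and put $d_0=\nu g(1/3)$. We have

$$B(ts)\le t^{1/K}B(s)\ \text{ for } t\ge1,\qquad B(s)=0.6+o(1)\ \text{ for } c/100\le s\le c. \tag{13}$$

**Lemma 5.** *After slot $n^3$, every block satisfies $\beta\le B(\max\{d,d_0\})+K^{-2}$.*

Proof: We first show that $\psi$ and *f* increase in the direction $(\mathrm dx,\mathrm dG)=(1,\kappa)$ whenever

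$$1\le\kappa\le2,\qquad \kappa x\le G\le2/3. \tag{14}$$

For $\psi$ this follows from $\kappa x\le e^G-1$. For *f*, put $t=\kappa x/G$. The directional derivative of $1/f$, multiplied by $x^2$, is

$$\kappa xe^G-(e^G-1)-\frac{\kappa x^2}{4\sinh^2(G/2)}\le tGe^G-(e^G-1)-0.48t^2 .$$

The quadratic on the right has negative discriminant, because $e^G-1\ge Ge^{G/2}$ and $Ge^{3G/2}\le2e/3<1.92$. It is therefore negative.

Now fix a block *j*, and let *y* and *d* denote their values in it. For $0\le m\le\lceil2/\varepsilon\rceil$, consider the maxima of $\max(u,\nu)$ and of $\beta$ over the blocks $[j-mS,j]$. For some $m\ge1$, neither drops by more than $\varepsilon$ when *m* is replaced by $m-1$. Call these maxima *U* and $\beta_*$, and put

$$z_*=\frac{\beta_*}{1-\beta_*},\qquad \bar Z=\sum_{k=1}^{K-1}\beta_*^k=z_*-g(\beta_*),\qquad \bar x=U\bar Z+d,\qquad \bar G=y+y\bar Z+\bar x .$$

By Lemmas 3 and 4, $\bar G\le0.05+0.276\cdot1.85+o(1)<2/3$.

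Take any block in $[j-(m-1)S,j]$. By Lemma 2, its pair $(x,G)$ lies within $O(K^2\varepsilon)$ of a pair $(x^\circ,\,y+yZ+x^\circ)$ with $0\le Z\le\bar Z$ and $0\le x^\circ\le UZ+d$. Raise $x^\circ$ to $UZ+d$, and then raise *Z* to $\bar Z$ while keeping $x^\circ=UZ+d$. These moves have $\kappa=1$ and $\kappa=1+y/U$. Both satisfy (14), since $y,d\le U$.

The partial derivatives of $\psi$ and *f* are $O(c^{-2})$ in the region concerned. With $\delta=K^2\varepsilon/c^2$, inequality (9) therefore gives, in each of these blocks,

$$z\le\psi(\bar x,\bar G)+O(\delta),\qquad u\le f(\bar x,\bar G)+O(\delta). \tag{15}$$

By the choice of *m*, it follows that $z_*\le\psi(\bar x,\bar G)+O(\delta)$. There are two cases.

1) Suppose $U>\nu+\varepsilon$. Then $u\ge U-\varepsilon$ in one of these blocks, so $U\le f(\bar x,\bar G)+O(\delta)$. Multiplying the two bounds gives $Uz_*\le\bar x+O(\delta)$, that is, $Ug(\beta_*)\le d+O(\delta)$. Since $U\ge\nu$ and $\delta=o(d_0/K^2)$, the claim follows from (13).

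2) Suppose $U\le\nu+\varepsilon$. Then $\bar G\le\hat\lambda(1+2.25z_*)+o(1)\le0.26$, and hence

$$z_*\le1.15\,(\bar G+\bar x/\bar G)+o(1). \tag{16}$$

Thus $z_*\le1.45$ and $\beta_*<0.595$. By (13), this settles the case $d\ge c/100$.

If $d<c/100$, then $y\ge0.98\hat\lambda$ by (8), so $\bar x/\bar G\le1.28z_*/(1+2.28z_*)+o(1)$. Were $z_*\ge1/2$, dividing (16) by $z_*$ would give

$$1\le1.15\,(0.2125+1.28/2.14)+o(1)<0.94 .$$

Hence $\beta_*<1/3=B(d_0)$. □

### D. Queue Lengths and Mean Queueing Delay

Let $Q^*=\max_iQ_i$ and $\ell=\lceil q^{-K}\ln^3n\rceil$.

**Lemma 6.** *W.o.p., for all $2n^3\le t\le n^9$,*

$$Q^*(t)\le\max\{Q^*(0)+2n^3-\lambda t/20,\ 3\lambda\ell\}. \tag{17}$$

Proof: Fix a node and an interval of $\ell$ slots in the range of Lemma 5. Let $b_t$ be the probability, given the past, that another node transmits in slot *t*. Put $B_1=B(c)+2K^{-2}$. By Lemmas 1 and 5, w.o.p. every block average of $b_t$ is at most $B_1$, and $b_t\le B_1$ whenever our node is the holder. Stop counting its failures as soon as a violation is observed or the node becomes empty.

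On every path, the sum of $b_t$ over *m* consecutive slots before stopping is at most $B_1m+2w$. In a phase $k\ge1$, the wait for the next attempt is geometric with parameter $s=q^k$. The conditional probability of a counted failure is the expectation of

$$\sum_{t\ge1}s(1-s)^{t-1}\,b_t\,\mathbf 1\{\text{not stopped at } t\}$$

in the network where our node stays silent. Summation by parts bounds this by $B_1+2ws$. Thus every attempt, including those in phase 0, is a counted failure with conditional probability at most $B_2=B(c)+3K^{-2}$. Note that $g(B_2)=(0.8+o(1))c/\hat\lambda$.

Consider the next $N=\lceil1.1\lambda\ell\rceil$ packets. W.o.p., the first makes at most $\ln^2n$ attempts in phase *K*. The numbers of such attempts by the others are dominated by independent variables of mean $g(B_2)$, each the product of a Bernoulli and a geometric variable. Their total mean is $(0.88+o(1))\ln^3n$. By Chernoff bounds, w.o.p. there are at most $0.9\ln^3n$ attempts in phase *K*, and the waits for them total at most $0.95\ell$. W.o.p., the waits in the other phases total $O(Nq^{1-K})=o(\ell)$.

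So, w.o.p., the node either empties or serves *N* packets during the interval, while at most $1.05\lambda\ell$ packets arrive. Its queue length moves from *Q* to at most $\max\{Q-\lambda\ell/20,\ 1.05\lambda\ell\}$. Iterating, with a union bound over nodes and intervals, proves (17). □

Proof of Theorem 2: The proof has three steps.

*1) Positive recurrence.* Observe the chain every $\tau=n^5$ slots. The increment $\Delta$ of $Q^*$ satisfies $|\Delta|\le\tau$. By (17), $\mathrm E[\Delta]\le-\lambda\tau/50$ whenever $Q^*\ge\tau$. With $s=\lambda/(100\tau)$, this gives $\mathrm E[e^{s\Delta}]\le1-\lambda^2/10^4$.

Foster's criterion yields positive recurrence and $\mathrm E[e^{sQ^*}]=O(n^2)$. In the steady state, therefore, $Q^*\le n^7$ except with probability $n^{-\omega(1)}$, and $\mathrm E[L^2]=n^{O(1)}$.

Start from the stationary distribution. By (17), w.o.p. $Q^*\le3\lambda\ell$ throughout slots $[n^9/2,n^9]$. Counting the nonempty nodes, we then have

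$$L\le6\lambda\ell\,q^{-K}\max\{d,d_0\}. \tag{18}$$

*2) Draining phase K.* Divide this period into epochs of $J=\lceil\sqrt q/\alpha_K\rceil$ blocks. In one epoch *d* varies by $O(\sqrt q)$. Consider an epoch that starts with $d\ge d_0$. By Lemma 5 and (13), $\beta\le B_3:=B(d)+2K^{-2}$ throughout it.

Let $\Sigma_k$ be the sum of $F_k+V_k$ over the epoch, and let *N* be the number of phase-0 transmissions in it. By Lemma 1, $N\le2wJ$ and $\Sigma_0\le N/w+\varepsilon J$. Summing (5) gives $\Sigma_k\le B_3\Sigma_{k-1}+O(\varepsilon J)$. By (6), the change in *d* is thus at most

$$q^K\big[B_3^KN-(1-B_3)\,d\,wJ+O(K\varepsilon)\,wJ\big]=q^K\nu B(d)^K\big[N/\nu-(1-o(1))wJ\big].$$

Define

$$\Phi(d)=\int_{d_0}^d\frac{\mathrm ds}{\nu B(s)^K}.$$

This function is concave, and $\ln(d/d_0)\le\Phi(d)\le3\ln(d/d_0)$ on $[d_0,c]$. Over the epoch it increases by at most $q^K[N/\nu-(1-o(1))wJ]$.

Each packet is transmitted in phase 0 exactly once, and w.o.p. every epoch has at most $1.05\hat\lambda wJ$ arrivals. Consider a run of consecutive epochs, each starting with $d\ge d_0$, that begins at slot $t_0$ and lasts *t* slots. Its phase-0 transmissions number at most $L(t_0)+1.05\hat\lambda t$. Using (18),

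$$\Phi(d(t_0+t))\le\Phi(d(t_0))+5\,\frac{d(t_0)}c\ln^3n-\frac{q^Kt}{10}. \tag{19}$$

A run therefore lasts $O(q^{-K}\ln^3n)=o(n^9)$ slots, so some epoch soon starts with $d<d_0$. Every later maximal run starts with $d=(1+o(1))d_0$. Since $(d_0/c)\ln^3n=o(1)$, inequality (19) keeps $\Phi\le o(1)$ during such a run. Hence w.o.p. $d\le2d_0$ at slot $n^9$.

*3) Mean delay.* By (18), in the steady state w.o.p.

$$L=O(n\,d_0\,c^{-2}\ln^3n)=O\big(n(25/27)^K\ln^3n\big).$$

By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to $\mathrm E[L]$. Since $25/27<0.93$ and $\ln^3n=e^{o(K)}$, the theorem follows from (1). □

## IV. CONCLUSIONS

The mean queueing delay of *K*-Exponential Backoff was analyzed for the coupled queues at a fixed load and large *n*. Its optimal exponent in *n* is one for all $\hat\lambda<1/2$. Linear delay is nevertheless not optimal for $\hat\lambda\le1/20$, where the best delay decays exponentially in *K* throughout the range (2).

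The results are asymptotic, and the constants, including the load 1/20, have not been optimized. The gap between $\sqrt{\ln n}$ and $\ln n/\ln\ln n$ in (4) remains open, as does the largest load that permits sublinear delay. The contention-window model of [1] was not treated.

## APPENDIX I. PROOF OF LEMMA 1

Since $q^{1-K}=nq/c$, w.o.p. all packets initially in phases $1,\dots,K-1$ have left those phases by slot *n*. Every later entry into phase 1 is made by the holder's packet or by a packet that arrived in that slot.

Attach independent geometric sojourn times for phases $1,\dots,K-1$ to each arrival, and to one potential holder per slot. The number of nodes in phase *k* is at most the number of these trajectories in phase *k*. The latter is a sum of independent indicators with mean at most $(1+\hat\lambda)q^{-k}$. It exceeds $2q^{-k}$ with probability $e^{-\Omega(1/q)}$, and a union bound gives the first claim.

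Consequently, w.o.p. no slot has more than $\ln^2n$ transmissions or arrivals. A node that changes class alters each rate by at most *q*. Thus all the rates, including *G*, vary by $O(\sqrt q\ln^2n)$ within a block.

Given the state at the start of a slot, the expected number of transmissions by a class equals its rate. A transmission by a non-holder fails if there is a holder. Every other transmission succeeds with probability $e^{-G}+O(Kq)$. The expected number of arrivals at primary nodes is $O(q/c)$.

Apply Azuma's inequality to each of these counts, truncated at $\ln^2n$ per slot. W.o.p., each block total is within $\sqrt w\ln^4n$ of the sum of its conditional means. Up to errors $o(\varepsilon w)$, a block therefore has

- $wpR$ successes and $w\beta R$ failures in any class, or union of classes, of total rate *R*;
- $wh(1-r)=w\beta u$ failures of holders;
- no arrivals at primary nodes.

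Counting the entries into and exits from each class gives (5), (6) and the number of phase-0 transmissions.

Finally, each failure of a holder ends a spell with a holder. Each such spell starts with a success by a secondary node, by a node in phase *K*, or by a primary node that receives a packet in the same slot. At most one spell is in progress when the block begins. This gives (7). □

## APPENDIX II. PROOF OF THEOREM 1

Constants here may depend on *a*. Let *D* be the number of nodes in phase 1, and put

$$\xi=D/n,\quad y=\hat\lambda(1-\xi),\quad r=e^{-y-a\xi},\quad R=R(\xi)=r/(1-r).$$

The increments of *L* and *D* have bounded second moments. Up to $O(1/n)$, their means are

$$(\mathrm E\Delta L,\mathrm E\Delta D)=\begin{cases}(\hat\lambda-r,\ \ 1-r+y)&\text{with a holder,}\\(\hat\lambda-(y+a\xi)r,\ \ y(1-r)-a\xi r)&\text{without one.}\end{cases} \tag{20}$$

Say that a function has *drift coefficient at most* $\theta$ if its drift is at most $(2L/n)(\theta+o(1))+O(1)$.

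Let $Q_H$ be the holder's queue length, or zero if there is no holder. For a small fixed $\eta>0$, put

$$P_1=\sum_iQ_i^2-2(1-\eta)RQ_H .$$

With a holder, the terms in $Q_H$ contribute $-(2\eta r+O(1/n))Q_H\le0$ to the drift, so the coefficient is at most $\hat\lambda$. Without one, it is at most $\hat\lambda-(1-\eta)aR$, because $r(1+R)=R$.

By (20), $M=L+n\int_0^\xi R$ has drift $\hat\lambda+Ry$ with a holder and $\hat\lambda-a\xi R$ without one, up to $O(1/n)$. In both cases, $P_1-M^2/n$ therefore has coefficient at most $-\kappa(1-\xi)+C\eta$, for constants $\kappa,C>0$ independent of $\eta$.

Put $s=a/(e^a-1+a)$ and $\chi=(1-a)/(e^a-1+a)$. At $\xi=1$, both lines of (20) give $L+\chi D$ the drift $\hat\lambda-s$. Hence $(L+\chi D)^2/n$ has coefficient at most $\hat\lambda-s+C'(1-\xi)$ for some constant $C'>0$. For small $\eta$, the function

$$P=P_1-M^2/n+(\kappa/C')(L+\chi D)^2/n$$

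thus has drift at most $-\Omega(L/n)+O(1)$. It is bounded below, since $\sum_iQ_i^2\ge L^2/n$. Foster's criterion gives $\mathrm E[L]=O(n)$. □

## APPENDIX III. PROOF OF THEOREM 3

Call a node *untouched* if it was empty at the start and has received no packet since. Put $\mu=\hat\lambda/4$. While at least $n/3$ nodes are untouched, one of them receives a packet in a given slot with probability at least $\mu$.

**Lemma 7.** *There is $\gamma>0$, depending only on $\hat\lambda$, such that the following holds for large n and all K. If $q\ge(\ln n)^{-\gamma}$ and at least $n/2$ nodes are empty, then the expected number of successes in the next $\tau=\lceil n^{3/4}\rceil$ slots is at most $\hat\lambda\tau/10$.*

Proof: Choose an integer *J* so large that $G_0=\mu J/40$ satisfies $2e^{-G_0/2}\le\mu/20$. Put $\gamma=1/(9J)$ and $N=\lceil\sqrt{\ln n}\rceil$. Let *D* be the least power of $1/q$ that is at least 4. Then $D\le4/q$, so $D^J\le N^{1/4}$ for large *n*.

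With probability $1-o(1)$, at least $n/3$ nodes stay untouched for all $\tau$ slots. While this holds, each slot brings *N* packets to untouched nodes with probability at least $(\Omega(1)/N)^N\ge n^{-1/2}$. The expected time spent waiting for such a slot is $o(\tau)$. Call that slot 0, and mark *N* of those packets.

In each later slot, mark one packet arriving at an untouched node, thinned so that marks occur independently with probability $\mu$. If too few untouched nodes remain, continue with fictitious marks.

Give each marked packet the independent phase trajectory that it would follow if all its attempts collided. It follows this trajectory until it departs. To leave phase *k* it must transmit in phase *k*. So if *m* is a power of *D*, a trajectory of age at most $m/4$ has transmission probability at least $1/m$ with probability at least $3/4$.

Call slot $t\ge1$ *jammed* if the transmission probabilities of the earlier marked packets still present sum to at least $G_0$. By Markov's inequality, applied to $2^{-\text{(number transmitted)}}$, a jammed slot is a success with conditional probability at most $2e^{-G_0/2}\le\mu/20$.

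For $t\le\sqrt N$, take a power *m* of *D* in $[4t,4tD)$. Except with probability $e^{-\Omega(N)}$, at least $N/2$ of the first *N* trajectories have transmission probability at least $1/m$. At most *t* of these packets have departed. Since $(N/2-t)/m\to\infty$, slot *t* is jammed.

For $t>\sqrt N$, take the *J* largest powers $m\le t$ of *D*. All exceed $\sqrt t$, and the age ranges $(m/8,m/4]$ are disjoint. By Chernoff bounds, each of the following fails with probability $e^{-\Omega(\sqrt t)}$:

- at least $\mu m/20$ trajectories with age in $(m/8,m/4]$ have transmission probability at least $1/m$;
- at most $\mu m/40$ of the last $\lfloor m/4\rfloor$ slots were both jammed and successful.

If these hold and slots $1,\dots,t-1$ were jammed, then each *m* contributes at least $\mu/40$ to the sum, so slot *t* is jammed. The failure probabilities add up to $o(1)$. The expected number of successes is therefore at most $(\mu/20+o(1))\tau$. □

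Proof of Theorem 3: By (1), we may assume that the chain is positive recurrent with $\mathrm E[L]\le n/4$. Let $n_0$ be the number of empty nodes, and put $Y=(n_0-n/2)^+$. In the steady state, $\mathrm E[Y]\ge n/4$ and $\Pr\{n_0\ge n/2\}\ge1/2$.

Suppose $q\ge(\ln n)^{-\gamma}$. Over $\tau$ slots, $n_0$ changes by at most $\Delta$, the number of successes minus the number of initially empty nodes that receive a packet. We have $\mathrm E[\Delta^2]=O(\tau^2)$, and Lemma 7 gives $\mathrm E[\Delta]\le-\hat\lambda\tau/3$ when $Y>0$. Thus $Y^2$ has $\tau$-step drift at most $-2\hat\lambda\tau Y/3+O(\tau^2)$. Stationarity gives $\mathrm E[Y]=O(\tau)$, a contradiction.

Hence $q<(\ln n)^{-\gamma}$. Put $H=n/\ln^2n$, and let *k* be the least integer with $q^{-k}\ge H$. Then $k\le1+\ln n/(\gamma\ln\ln n)$.

Suppose $K<k$. While all nodes are nonempty, each succeeds with probability at most $(1-1/H)^{n-1}<\lambda/2$. Each queue then dominates a random walk with positive drift. Starting from sufficiently long queues, with positive probability none ever empties. This contradicts recurrence, so $k\le K$.

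An arriving packet sees the stationary distribution. With probability at least $1/4$, it finds its own node empty and $n_0\ge n/2$. In that case, except with probability $e^{-\Omega(n)}$, at least $n/3$ other nodes stay untouched for the next $3H$ slots. While they do, each attempt of the packet collides with probability at least $\mu$.

Its sojourn in phase $i<k$ is at most $\lceil q^{-i}\rceil$ with probability at least $1/2$, and these bounds sum to at most $3H$. It therefore reaches phase *k* with probability at least $(\mu/2)^k-e^{-\Omega(n)}$. There it waits at least $q^{-k}\ge H$ slots on average. Thus $\mathrm E[T]\ge(H/8)(\mu/2)^k$, which implies (3). □
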